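# A short deterministic proof of convergence for asynchronous robust network localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in a large network cannot be expected to take turns. In the asyncSTRONG method of Soares and Gomes they wake at random, and each one minimizes a convex Huber cost over its own variables. The main theorem on this method states that, almost surely, the cost tends to its minimum and the iterates approach the solution set. We give a short deterministic proof, which takes a cluster point that is optimal for as many nodes as possible and shows that no node can be missing. It needs no expected improvement, martingale or Lipschitz constant. It also proves more: the method converges whenever every node wakes infinitely often, however ties are broken. The same lemmas recover the accompanying bound on the expected number of iterations.

**Keywords:** network localization, Huber loss, asynchronous algorithms, block coordinate minimization, almost sure convergence

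## 1. Introduction

Range measurements between sensors often contain outliers, and a common clock is costly to maintain. The asyncSTRONG method of Soares and Gomes [1] addresses both difficulties: it uses a convex relaxation of the Huber loss and lets one randomly activated node update at a time. Its convergence is not immediate. The local problems can have many solutions, neighbors share variables, and a node can sleep for arbitrarily long periods. We show that all three issues can be handled on a single trajectory. Probability is needed only to check that no node sleeps forever.

### 1.1. Related work

The proof in [1, Theorem 3] uses the block optimal points of Jakovetić, Xavier and Moura [2]. It introduces an expected improvement function, bounds it away from zero outside each neighborhood of the solution set, telescopes expectations, and applies the Borel–Cantelli lemma. The uniform bound [1, Lemma 7] is inferred there from pointwise positivity, a step that needs a further compactness and semicontinuity argument. The quadratic version of the problem was treated earlier in [3].

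General analyses of randomized block methods also start from an expected decrease. Nesterov [4] and Richtárik and Takáč [5] bound it using Lipschitz constants of the gradient, and solve a recursion to obtain rates. Chewi [6, Section 11.2] gives a recent exposition for exact block minimization. Other proofs apply supermartingale convergence, as in [7]. For proximal linearized steps, Yang [8] gives a pathwise criterion, which involves the current residuals as well as the activation order.

Closest to our argument are the deterministic analyses of Grippo and Sciandrone [9] and Tseng [10, Theorem 4.1]. We borrow from them the idea of carrying block optimality between cluster points of equal cost. They follow one cluster point for each step of a sweep of bounded length, and random clocks provide no such bound. Our remedy is to wait for the first index outside a given set, a device familiar from the theory of paracontractions [11]. Unrestricted update orders were also studied by Kiwiel [12], for dual coordinate ascent with strictly convex primal costs. We do not claim these ingredients as new. The simplification comes from combining them through a maximal choice, so that only two cluster points are ever compared.

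### 1.2. Contributions

1. We give a **short deterministic proof** of [1, Theorem 3]. It uses only compactness and the gradient inequality for convex functions. The uniform improvement bound and all stochastic analysis of the iterates disappear.
2. We obtain convergence for **every schedule in which each node wakes infinitely often**, and for every choice of local minimizers (Theorem 2).
3. As a supplement, we recover the **expected iteration bound** of [1, Theorem 4] from a bound valid on each such trajectory (Theorem 3).

## 2. Robust sensor network localization

### 2.1. Convex problem

The sensors are the nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$, with $\mathcal V=\{1,\dots,n\}$. Each edge $i\sim j$ has a fixed orientation and a measured range $d_{ij}\ge0$. Node $i$ also has measured ranges $r_{ik}\ge 0$ to anchors $a_k\in\mathbb R^p$, for $k$ in a finite set $\mathcal A_i$. For $\delta>0$ and $v\in\mathbb R^p$, let

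$$
\psi_\delta(v)=\begin{cases}\|v\|^2,&\|v\|\le\delta,\\ 2\delta\|v\|-\delta^2,&\|v\|\ge\delta.\end{cases}
$$

This is a convex, nondecreasing, differentiable function of $\|v\|$, and it is quadratic near the origin. Hence $\psi_\delta$ is convex and differentiable on $\mathbb R^p$.

The *variables* are the positions $x_i$ and the auxiliary vectors $y_{ij}$ and $w_{ik}$, all in $\mathbb R^p$ and collected in $z=(x,y,w)$. Given positive Huber radii $D_{ij}$ and $R_{ik}$, the problem of [1] is to minimize

$$
F(z)=\frac12\sum_{i\sim j}\psi_{D_{ij}}(x_i-x_j-y_{ij})+\frac12\sum_{i\in\mathcal V}\sum_{k\in\mathcal A_i}\psi_{R_{ik}}(x_i-a_k-w_{ik})
\tag{1}
$$

over

$$
\mathcal Z=\{z:\ \|y_{ij}\|\le d_{ij}\text{ for } i\sim j,\quad \|w_{ik}\|\le r_{ik}\text{ for } i\in\mathcal V,\ k\in\mathcal A_i\}.
$$

The cost $F$ is nonnegative, convex and differentiable. The set $\mathcal Z$ is a product of closed convex sets, one for each variable. We write $F^\star$ for the optimal value, $\mathcal Z^\star$ for the solution set, and $\mathrm d_{\mathcal Z^\star}$ for the distance to that set.

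### 2.2. Asynchronous algorithm

Node $i$ *controls* $x_i$, its anchor variables $w_{ik}$, and the variables of its incident edges. An edge variable is thus controlled by both endpoints, and holds the value last computed by either of them.

The algorithm starts at any $z^0\in\mathcal Z$. At time $t\ge1$, node $\chi_t$ wakes. The new iterate $z^t$ is any minimizer of $F$ among the points of $\mathcal Z$ that differ from $z^{t-1}$ only in variables controlled by $\chi_t$. In the random model of [1],

$$
\chi_1,\chi_2,\dots\ \text{are independent},\qquad \mathbb P(\chi_t=i)=P_i>0\quad (i\in\mathcal V).
\tag{2}
$$

**Edge weights.** The update above is the one analyzed in the appendix of [1]. The local cost displayed in the body of that paper has coefficient $\frac14$, instead of $\frac12$, on its edge terms. Taken literally, it gives the same algorithm for the cost $\tilde F$ obtained by changing the first $\frac12$ in (1) to $\frac14$. Our proofs hold word for word with any positive coefficients, so they cover that version too, with $\tilde F$ in place of $F$. Section 4 shows that $\frac14$ must be corrected to $\frac12$ if $F$ is to be minimized.

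## 3. Convergence analysis

We make the same assumption on the network as [1]. It ensures that the global and local minimizers above exist (Lemma 5).

**Assumption 1.** *The graph $\mathcal G$ is connected, and $\mathcal A_i\neq\varnothing$ for some $i$.*

Call a schedule $(\chi_t)$ *fair* if every node appears in it infinitely often.

**Theorem 2 (Convergence).** *Under Assumption 1, every run of the algorithm with a fair schedule satisfies*

1. $\mathrm d_{\mathcal Z^\star}(z^t)\to0$;
2. $F(z^t)\to F^\star$.

*In particular, both conclusions hold almost surely under (2).*

The last sentence is [1, Theorem 3]. The deterministic statement also covers correlated clocks, and nodes that disappear for longer and longer periods.

To count iterations, let $K_\epsilon$ be the first $t$ with $F(z^t)\le F^\star+\epsilon$. Divide a fair schedule into consecutive *rounds*, each of which ends as soon as every node has woken during it.

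**Theorem 3 (Number of iterations).** *Under Assumption 1, fix $z^0\in\mathcal Z$ and $\epsilon>0$. There is $\eta>0$, depending only on $\epsilon$, $F(z^0)$ and the problem data, such that every fair run reaches cost at most $F^\star+\epsilon$ within $\lfloor (F(z^0)-F^\star)/\eta\rfloor$ rounds. Under (2), with any measurable choice of minimizers,*

$$
\mathbb E[K_\epsilon]\le\frac{F(z^0)-F^\star}{b_\epsilon},\qquad b_\epsilon=\frac{\eta}{\sum_i 1/P_i}.
$$

This recovers [1, Theorem 4], whose constant is likewise defined through the initial sublevel set. Both theorems are proved in Appendix A. The proof of Theorem 2 does not use rounds or Theorem 3.

## 4. Discussion and conclusions

The convergence of asyncSTRONG is a property of each fair trajectory. Our proof applies to any differentiable convex cost on a finite product of closed convex sets in Euclidean spaces, provided that the initial sublevel set is compact and every variable is controlled by some node. The proof of Theorem 2 also tolerates inexact local solvers: it suffices that the updates are feasible, never increase the cost, and miss the local optimal value by amounts tending to zero. Like the proof in [1], and unlike the Lipschitz analyses [4, 5], our argument gives no explicit rate.

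Two examples show why Theorem 2 is stated as it is.

First, with arbitrary choices of minimizers, convergence to the solution set cannot be improved to convergence to a point. Take one node and one anchor, with $r_{11}>0$. Every $x_1$ within distance $r_{11}$ of $a_1$ is optimal, with $w_{11}=x_1-a_1$, and the iterates may alternate between two such points.

Second, the local and global weights must agree. Take two adjacent nodes, the first measuring only $a_1=(0,0)$ and the second only $a_2=(7,0)$. Let all ranges be $1$ and all Huber radii be $3$. Let $e_1,e_2,e_3$ be the norms of the three residuals in (1), in order along the path from $a_1$ to $a_2$. The triangle inequality gives $e_1+e_2+e_3\ge4$, and collinear configurations attain every nonnegative triple with sum $4$.

As functions of this triple, $F$ has three equal positive partial derivatives at $(\frac43,\frac43,\frac43)$, and $\tilde F$ has them at $(1,2,1)$. Both functions are convex, and strictly convex near these points, so these are their unique optimal triples. By Theorem 2 applied to $\tilde F$, the update with coefficient $\frac14$ gives $F(z^t)\to3$, whereas $F^\star=\frac83$.

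## Appendix A. Proofs of Theorems 2 and 3

### A.1. Definitions

For $z,u\in\mathcal Z$ and $S\subseteq\mathcal V$, let $z[S\leftarrow u]$ be the point obtained from $z$ by copying from $u$ every variable controlled by a node of $S$. This point lies in $\mathcal Z$ and depends continuously on $z$. We abbreviate $\{j\}$ to $j$. The update rule gives

$$
F(z^{t+1})\le F\big(z^t[\chi_{t+1}\leftarrow u]\big)\qquad\text{for all }u\in\mathcal Z.
\tag{3}
$$

Taking $u=z^t$ shows that the cost never increases. So the iterates stay in

$$
T=\{z\in\mathcal Z:F(z)\le F(z^0)\}.
$$

**Definition 4.** A point $z\in\mathcal Z$ is *$S$-optimal* if $F(z)\le F(z[S\leftarrow u])$ for all $u\in\mathcal Z$.

Every point of $\mathcal Z$ is $\varnothing$-optimal, and the $\mathcal V$-optimal points are the global minimizers.

### A.2. Auxiliary lemmas

**Lemma 5 (Compactness).** *Under Assumption 1, the set $T$ is compact.*

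*Proof.* The set $T$ is closed. Each term of (1) is bounded on $T$, and so is its argument, since $\psi_\delta(v)\to\infty$ as $\|v\|\to\infty$. The constraints bound $y$ and $w$. Hence $x_i$ is bounded at a node with an anchor measurement, and $x_i-x_j$ is bounded on every edge. By connectivity, all positions are bounded. ∎

**Lemma 6 (Adding a node).** *Let $\bar z$ be $S$-optimal and let $\hat z$ be $j$-optimal. Suppose that the two points have the same cost and differ only in variables controlled by $S$. Then $\hat z$ is $(S\cup j)$-optimal.*

*Proof.* We have $F(\hat z)=F(\bar z)$ and $\hat z[S\leftarrow u]=\bar z[S\leftarrow u]$ for all $u$. So $\hat z$ is $S$-optimal too.

Given $u\in\mathcal Z$, write $\hat z[S\cup j\leftarrow u]=\hat z+v+v'$. Here $v$ contains the changes in variables controlled by $S$, and $v'$ contains the remaining changes, all in variables controlled by $j$. For $0\le\theta\le1$, the points $\hat z+\theta v$ and $\hat z+\theta v'$ lie in $\mathcal Z$, because it is a product of convex sets. Neither costs less than $\hat z$, by $S$-optimality and $j$-optimality respectively. Both directional derivatives are therefore nonnegative, and convexity gives

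$$
F(\hat z+v+v')\ge F(\hat z)+\langle\nabla F(\hat z),v\rangle+\langle\nabla F(\hat z),v'\rangle\ge F(\hat z).\qquad∎
$$

### A.3. Theorems

*Proof of Theorem 2.* The costs $F(z^t)$ decrease to a limit $\ell$. By Lemma 5 the iterates have cluster points, and each of these has cost $\ell$. Choose a largest set $S\subseteq \mathcal V$ for which some cluster point $\bar z$ is $S$-optimal.

Suppose that $S\ne\mathcal V$. Take a subsequence $z^{s_m}\to\bar z$, and let $t_m\ge s_m$ be the first time with $\chi_{t_m+1}\notin S$. This time exists by fairness. Passing to a further subsequence, we may assume that $\chi_{t_m+1}$ is a fixed node $j\notin S$, and that $z^{t_m}$ converges to a cluster point $\hat z$. Only nodes of $S$ act between $z^{s_m}$ and $z^{t_m}$, so $\bar z$ and $\hat z$ differ only in variables controlled by $S$. Taking limits in (3) along $t_m$ gives

$$
F(\hat z)=\ell\le F(\hat z[j\leftarrow u])\qquad\text{for all }u\in\mathcal Z,
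$$

so $\hat z$ is $j$-optimal. By Lemma 6 it is $(S\cup j)$-optimal, contrary to the choice of $S$.

Hence $S=\mathcal V$ and $\ell=F^\star$, which is the second claim. Every cluster point of the bounded sequence $(z^t)$ now lies in $\mathcal Z^\star$, which gives the first.

Finally, under (2), the probability that node $i$ never wakes after time $s$ is $\lim_{m\to\infty}(1-P_i)^m=0$. There are countably many pairs $(i,s)$, so the schedule is almost surely fair. ∎

*Proof of Theorem 3.* We find $\eta>0$ such that every round starting in $T$ with cost at least $F^\star+\epsilon$ lowers the cost by at least $\eta$. The nodes can make their first appearances in only finitely many orders, so it suffices to treat one order, say $1,\dots,n$.

Let $q_i$ be the iterate just before node $i$ first wakes in the round, and let $q_{n+1}$ be the iterate at the end of the round. Then $F(q_1)\ge F^\star+\epsilon$ and, for $i=1,\dots,n$:

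- (a) $q_i$ and $q_{i+1}$ differ only in variables controlled by $\{1,\dots,i\}$;
- (b) $F(q_{i+1})\le F(q_i[i\leftarrow u])$ for all $u\in\mathcal Z$, by (3) and monotonicity.

These three conditions are closed, so they define a compact subset of $T^{n+1}$. It is enough to show that the continuous function $F(q_1)-F(q_{n+1})$ is positive on this subset. By (b) with $u=q_i$, the costs $F(q_i)$ are nonincreasing, so positivity can fail only if they are all equal. In that case (b) says that $q_i$ is $i$-optimal for each $i\le n$. By (a), Lemma 6 and induction, $q_i$ is $\{1,\dots,i\}$-optimal. Then $F(q_1)=F(q_n)=F^\star$, a contradiction. Thus $\eta$ exists.

The total decrease is at most $F(z^0)-F^\star$. So at most $N=\lfloor(F(z^0)-F^\star)/\eta\rfloor$ rounds start with cost at least $F^\star+\epsilon$, which proves the first claim.

Under (2), the lengths of the rounds are identically distributed. The first length is the maximum of the waiting times for the $n$ nodes, and hence at most their sum, which has mean $\sum_i1/P_i$. Therefore

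$$
\mathbb E[K_\epsilon]\le N\sum_i\frac1{P_i}\le\frac{F(z^0)-F^\star}{b_\epsilon}.\qquad∎
$$
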